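# THE PRICE OF TRUNCATION IN DIRECT PREFERENCE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Direct preference optimization relies on the fact that the regularized optimal policy determines the reward. Rényi and $\chi^2$ penalties break this link, because their optimizers give probability zero to low-reward responses. Existing guarantees for direct methods add a KL term or assume that such truncation does not occur. We determine what truncation costs.

Consider $n$ offline Bradley–Terry comparisons between reference samples, rewards of range at most $R$, and $H$ candidate policies that include the optimizer of the order-$\alpha$ Rényi penalty with weight $\beta$. Let $K=(1+R/\beta)^{1/(\alpha-1)}$ be the coverage bound of that optimizer. For every $\alpha>1$ and $\beta\le 4^{-\alpha}R$, the minimax regularized gap is, up to constants depending on $\alpha$ and $R$,
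$$\min\Big\{1,\ \Big(\frac{K^2\log H}{n}\Big)^{\gamma}\Big\},\qquad \gamma=\min\Big\{1,\frac{\alpha}{2(\alpha-1)}\Big\}.$$
A fixed small accuracy therefore takes order $K^2\log H$ comparisons, while order $K\log H$ suffice when the candidates include the true reward. A censored likelihood game attains the rate without a reward model.

We also prove two impossibility results. For a strictly convex differentiable $f$-divergence penalty, a consistent loss that is local, or continuous on each support, exists exactly when truncation cannot occur. Under a per-prompt KL or finite-order Rényi constraint, the optimizer is not uniformly learnable from a bounded number of comparisons per prompt, even with only two candidates.

## 1 INTRODUCTION AND BACKGROUND

Direct preference optimization (DPO) dispenses with the reward model in RLHF (Rafailov et al., 2023). Under a KL penalty, the optimal policy determines the reward up to a prompt-dependent constant. A policy class containing the optimizer is thus as informative as a reward class containing the truth.

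KL controls rare responses only weakly, which has motivated stronger penalties. Huang et al. (2025) combine $\chi^2$ with KL. Tail-Aware DPO (TDPO; Anonymous, 2026) drops the KL term and uses a pure Rényi penalty, whose optimizer discards every response below a reward threshold.

A policy that discards a response does not record how bad that response is. The TDPO guarantees therefore assume that no reward falls below the threshold. This holds for all rewards of range $R$ and all reference policies only when $\beta\ge R$. At $\alpha=2$, such a penalty lets alignment at most double the probability of any response. The question left open is:

> Can a policy be learned directly from preferences when it no longer encodes the reward, and at what cost?

Let the prompt space $\mathcal X$ and response space $\mathcal Y$ be countable. Fix a prompt law $\rho_X$ and a positive reference policy $\pi_0$, and write $\nu_\pi(x,y)=\pi(y\mid x)/\pi_0(y\mid x)$. For the true reward $r_\star$, let $J(\pi)=\mathbb E_\pi[r_\star]$.

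**Definition 1.1 (Rényi-penalized alignment).** For $\alpha>1$ and $\beta>0$, set
$$J_{\rm reg}(\pi)=J(\pi)-\frac{\beta}{\alpha}\mathcal C_\alpha(\pi),\qquad \mathcal C_\alpha(\pi)=\mathbb E_{\rho_X\otimes\pi_0}[\nu_\pi^\alpha]. \tag{1}$$
Its maximizer over all policies is $\pi^\star$. The *regularized gap* is $\mathrm{Gap}(\pi)=J_{\rm reg}(\pi^\star)-J_{\rm reg}(\pi)$.

We call a learner *direct* if its only structural knowledge, apart from the reward range, is a policy class containing $\pi^\star$.

**Contributions.** First, we give a direct algorithm for finite classes and bounded rewards that remains valid under truncation (Theorem 4.3). Second, we prove a lower bound against all estimators that matches it in sample size, class size and coverage when $\beta\le4^{-\alpha}R$ (Theorem 4.4). Coverage enters the sample size quadratically, so the KL term of Huang et al. has a statistical role as well as an algebraic one. Third, we identify exactly when an $f$-divergence penalty admits a consistent loss that is local or continuous on each support (Theorem 5.2). Fourth, we show that the per-prompt trust-region problem motivating TDPO has no uniformly consistent direct learner when the number of comparisons per prompt is bounded (Theorem 5.3).

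## 2 RELATED WORK AND NOTATION

**Direct losses beyond KL.** Wang et al. (2024) derive $f$-DPO for penalties with $f'(0)=-\infty$. Pipano et al. (2026) show that this condition characterizes when substituting the optimizer into the Bradley–Terry likelihood yields that loss. Their result concerns one formula and leaves open whether another loss or algorithm could handle truncation. The thresholded optimizer appears in Zhang et al. (2026) and Anonymous (2026).

**Statistical rates.** Zhao et al. (2026) obtain fast rates for strongly convex penalties with a realizable reward class. Anonymous (2026) finds the exponent $\gamma$ when truncation is excluded. Nika et al. (2024) and Shi et al. (2025) compare reward modeling with DPO under KL, where policies still encode rewards. Erol and Guo (2026) prove a quadratic coverage cost for forward-KL bandits. That cost comes from weak curvature of the penalty and is present with a realizable reward model, whereas ours is not.

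**Mixtures and nuisance parameters.** Siththaranjan et al. (2024), Shirali et al. (2025) and Gölz et al. (2025) prove limits on alignment with heterogeneous annotators. Shirali et al. include an impossibility result for direct losses. Our lower bounds also exploit the ambiguity of Bradley–Terry mixtures, although each of our environments obeys a single exact Bradley–Terry model. The mixture comes from a prior on prompt-specific parameters, in the tradition of Neyman and Scott (1948).

Our estimator follows the principle of selection by pairwise tests (Birgé, 2006). Its mask is related in spirit to trimming in censored regression (Honoré and Powell, 1994). Whether a consistent loss exists is a question of property elicitation (Lambert et al., 2008).

**Notation.** Put $p=\alpha-1$, $K=(1+R/\beta)^{1/p}$ and $\gamma=\min\{1,\alpha/(2p)\}$. Let $\sigma$ be the logistic function, $\kappa=\sigma'(R)$, and $\ell(t,L)=\log(1+e^t)-Lt$. Write $t_\pm=\max\{\pm t,0\}$ and $B_\alpha(v,u)=v^\alpha-u^\alpha-\alpha u^p(v-u)\ge0$. Expectations of functions of prompts and responses use $\rho_X$ and independent draws from $\pi_0$. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha$ and $R$.

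## 3 FROM TRUNCATED POLICIES TO A CENSORED GAME

The data are $n$ independent observations $(Z_i,L_i)$ with $Z_i=(X_i,Y_i,Y_i')$. Here $X_i\sim\rho_X$, the two responses are independent draws from $\pi_0(\cdot\mid X_i)$, and
$$\Pr(L_i=1\mid Z_i)=\sigma\big(r_\star(X_i,Y_i)-r_\star(X_i,Y_i')\big).$$
For a policy $\pi$, define its score, logit and support mass by
$$s_\pi=\beta\nu_\pi^p,\qquad \Delta_\pi(x,y,y')=s_\pi(x,y)-s_\pi(x,y'),\qquad \mu_\pi(x)=\pi_0(\nu_\pi>0\mid x).$$

### 3.1 A truncated policy makes one-sided predictions

**Lemma 3.1 (Reward decomposition).** *Suppose $r_\star$ has range at most $R$ at each prompt. There is a threshold $t(x)$ such that*
$$r_\star=t+s_{\pi^\star}-m,\qquad m=(t-r_\star)_+,\qquad m\,\nu_{\pi^\star}=0. \tag{2}$$
*For any policy $\pi$ with bounded ratio $v=\nu_\pi$, and with $u=\nu_{\pi^\star}$,*
$$\mathrm{Gap}(\pi)=\frac\beta\alpha\mathbb E B_\alpha(v,u)+\mathbb E[vm]\ \le\ \mathbb E[(u-v)(s_{\pi^\star}-s_\pi)]+\mathbb E[vm]. \tag{3}$$
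*Moreover $|\Delta_{\pi^\star}|\le R$. Every policy with $|\Delta_\pi|\le R$ has $\nu_\pi\le K$, $\mu_\pi\ge1/K$ and $\mathrm{Gap}(\pi)\le2R$.*

The slack $m$ is the part of the reward that the policy forgets, and the policy class does not model it. The TDPO analysis assumes $m=0$.

A policy still predicts something when $m\ne0$. If $\pi$ is optimal and keeps $y'$, then (2) shows that $y$ beats $y'$ with probability *at most* $\sigma(\Delta_\pi(x,y,y'))$. A challenger can try to refute this prediction.

### 3.2 The censored likelihood game

For an incumbent $\pi$ and a challenger $\pi'$, suppress $x$ and define the challenger's bet on $y$ against $y'$:
$$g(y,y')=\mathbf 1\{\nu_{\pi'}(y)>0,\ \nu_\pi(y')>0\}\left[(\Delta_{\pi'}-\Delta_\pi)_+(y,y')+\lambda\,\frac{\nu_\pi(y')\,\mathbf 1\{\nu_{\pi'}(y')=0\}}{\mu_{\pi'}}\right]. \tag{4}$$
Set $G_{\pi',\pi}(y,y')=g(y,y')-g(y',y)$.

**Algorithm 1** *Censored likelihood game*

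1. **Input:** data, reference $\pi_0$, parameters $\alpha,\beta$, class $\mathcal H$, and $\lambda\ge0$.
2. For $\pi,\pi'\in\mathcal H$, compute
$$\widehat T(\pi',\pi)=\frac1n\sum_{i=1}^n\Big[\ell\big(\Delta_\pi(Z_i),L_i\big)-\ell\big(\Delta_\pi(Z_i)+G_{\pi',\pi}(Z_i),L_i\big)\Big].$$
3. **Return** $\hat\pi\in\arg\min_{\pi\in\mathcal H}\max_{\pi'\in\mathcal H}\widehat T(\pi',\pi)$.

With $\lambda=0$, the payoff is a difference of TDPO losses on a subset of the data. A comparison is retained when each policy keeps the response that it favors relative to its opponent. If all candidates also have full support, the algorithm is exactly TDPO.

We use $\lambda>0$ only for $\alpha>2$. At those orders, a response can carry substantial probability while its score is nearly zero.

## 4 THEORY: MATCHING UPPER AND LOWER BOUNDS

### 4.1 The minimax rate of direct alignment

**Assumption 4.1 (Bounded range).** At every prompt, $\sup_y r_\star(x,y)-\inf_y r_\star(x,y)\le R$.

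**Assumption 4.2 (Policy realizability).** The class $\mathcal H$ is finite and contains $\pi^\star$. Every $\pi\in\mathcal H$ satisfies $|\Delta_\pi|\le R$.

The last condition loses no generality. By Lemma 3.1, candidates that violate it cannot be optimal and can be deleted. Define
$$\mu=\min_{\pi\in\mathcal H}\inf_x\mu_\pi(x)\ge\frac1K,\qquad \varepsilon_n^2=\frac{\log(2|\mathcal H|)}{\kappa^2n},\qquad \Lambda=\begin{cases}\dfrac{2K^{1-p}}{p\beta\mu},&1<\alpha\le2,\\[2mm]4(\beta\mu)^{-1/p},&\alpha>2.\end{cases}$$

**Theorem 4.3 (Upper bound).** *Let $\alpha>1$ and $0<\beta\le R$, and suppose Assumptions 4.1 and 4.2 hold. Run Algorithm 1 with $\lambda=0$ if $\alpha\le2$, and with $\lambda=\kappa\varepsilon_n^{1-1/p}/(4\Lambda)$ otherwise. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat\pi)\le\frac{42}{\kappa}\,\Lambda\,\varepsilon_n^{2\gamma}\,\frac{\log(2|\mathcal H|/\delta)}{\log(2|\mathcal H|)}. \tag{5}$$
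*Consequently, $\mathbb E\,\mathrm{Gap}(\hat\pi)\lesssim\min\{1,(K^2\log(2|\mathcal H|)/n)^\gamma\}$.*

At $\mu=1$, this recovers the regularized TDPO rates. Truncation enters through the reference mass $\mu$ of the responses that are kept. The worst case $\mu\asymp1/K$ is unavoidable.

**Theorem 4.4 (Lower bound).** *Let $\alpha>1$, $0<\beta\le4^{-\alpha}R$, $n\ge1$ and $H\ge2$. There are a finite prompt space, a reference policy on four responses, and a class with $|\mathcal H|\le H$ that have the following property. For every estimator, possibly randomized and with output outside $\mathcal H$, some reward satisfying Assumptions 4.1 and 4.2 gives*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\gtrsim\min\Big\{1,\Big(\frac{K^2\log H}{n}\Big)^\gamma\Big\}. \tag{6}$$
*All members of this class have the same value of $\mathcal C_\alpha$. If the output never exceeds that value, in particular if it lies in $\mathcal H$, then (6) also holds for the true reward gap $J(\pi^\star)-J(\hat\pi)$.*

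Define the minimax gap
$$\mathfrak M(n,H)=\sup_{\rho_X,\,\pi_0,\,|\mathcal H|\le H}\ \inf_{\hat\pi}\ \sup_{r_\star}\ \mathbb E\,\mathrm{Gap}(\hat\pi),$$
where $r_\star$ ranges over rewards satisfying Assumptions 4.1 and 4.2.

**Corollary 4.5 (Minimax rate).** *For $\alpha>1$, $0<\beta\le4^{-\alpha}R$, $n\ge1$ and $H\ge2$,*
$$\mathfrak M(n,H)\asymp\min\{1,(K^2\log H/n)^\gamma\}.$$

**Why coverage is squared.** In the hard instances, both $\sup\nu_{\pi^\star}$ and $\mathbb E\nu_{\pi^\star}^2$ have order $K$. About one comparison in $K$ contains a kept response, and its opponent is usually a discarded one. The opponent's reward varies across prompts. Because $\sigma$ is nonlinear, this variation can be chosen so that such comparisons have the same law under every candidate. Only comparisons between *two* kept responses remain informative, and these have probability of order $K^{-2}$.

### 4.2 Separation from reward modeling

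The next bound is a standard plug-in argument, included for comparison.

**Proposition 4.6 (Reward realizability).** *Let $\mathcal R$ be a class of at most $H$ rewards of range at most $R$, where $H\ge2$, containing $r_\star$ up to prompt-dependent constants. Let $\hat\pi$ maximize (1) for the maximum-likelihood reward in $\mathcal R$. For all $\alpha>1$ and $\beta>0$,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\lesssim\min\big\{K(\log H/n)^\gamma,\ (K\log H/n)^{1/2}\big\}.$$

Thus, when $K\log H\ll n\ll K^2\log H$, reward modeling has vanishing gap while every direct learner has constant worst-case gap.

**Table 1:** Regularized gap for $\beta\le4^{-\alpha}R$, with $q=\log H/n$.

| The class contains | $1<\alpha\le2$ | $\alpha>2$ |
|---|---|---|
| $\pi^\star$, assuming $m=0$ (TDPO; upper bound) | $Kq$ | $Kq^\gamma$ |
| $r_\star$ (Proposition 4.6; upper bound) | $Kq$ | $\min\{Kq^\gamma,\sqrt{Kq}\}$ |
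| $\pi^\star$ (Corollary 4.5; **upper and lower**) | $\min\{1,K^2q\}$ | $\min\{1,(K^2q)^\gamma\}$ |

**What mixing in KL provides.** Suppose the class instead contains the optimizer of (1) with an added KL penalty of any known positive weight. Each full-support candidate then determines a reward, and one of these rewards is correct. Proposition 4.6 applies after deleting those of range above $R$. Realizability of the mixed optimizer is therefore worth a factor of order $K$ in sample size at fixed small accuracy.

## 5 WHICH GEOMETRIES ADMIT DIRECT ALIGNMENT

### 5.1 The exact threshold for a consistent loss

Algorithm 1 compares policies in pairs. We now ask whether minimizing a single loss could replace it.

Let $f:[0,\infty)\to\mathbb R$ be continuous, strictly convex and differentiable on $(0,\infty)$. Write $f'(0)\in[-\infty,\infty)$ for the limiting derivative. For one prompt and finitely many responses, let $\pi_r$ maximize $\mathbb E_\pi r-\beta\mathbb E f(\nu_\pi)$.

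**Definition 5.1 (Consistent and regular losses).** A *loss* is a function $\psi(\pi;y,y',L)\in(-\infty,\infty]$, which may depend on $\pi_0,f,\beta,R$. It is *consistent* if $\pi_r$ uniquely minimizes its expectation for every finite $(\mathcal Y,\pi_0)$ and every $r$ of range at most $R$. It is *regular* if at least one of the following holds.

- **Locality.** It is an arbitrary function of $(\nu_\pi(y),\nu_\pi(y'),L)$, the same for all $\pi_0$.
- **Continuity on each support.** It is continuous in $\pi$ on each set of policies with a common support.

The second class permits dependence on the whole policy, and it permits masks that switch when a probability reaches zero.

**Theorem 5.2 (Loss dichotomy).** *A consistent regular loss exists if and only if*
$$R\le\beta\big(f'(1)-f'(0)\big). \tag{7}$$
*When (7) holds, the $f$-DPO loss is one. For the Rényi penalty of any order $\alpha>1$, condition (7) is $\beta\ge R$.*

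So the sufficient condition $\beta\ge R$ of Anonymous (2026, Corollary F.2) is necessary for every regular loss.

### 5.2 Per-prompt trust regions are not directly learnable

TDPO is motivated by the constrained problem
$$\max_{\pi\in\Pi_\epsilon}J(\pi),\qquad \Pi_\epsilon=\{\pi:\ D_\alpha(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x))\le\epsilon\ \text{ for all }x\}, \tag{8}$$
where $D_\alpha=p^{-1}\log\mathbb E_{\pi_0}\nu_\pi^\alpha$ and $D_1$ is KL. The solution has the same form as a penalized optimizer. However, its multiplier depends on the prompt and on the unknown reward, so the policy forgets the reward's scale at every prompt.

**Theorem 5.3 (Impossibility under a trust region).** *Fix $\alpha\in[1,\infty)$, $\epsilon>0$, $R>0$ and an integer $k\ge1$. There are a reference policy on three responses, two prompt-independent policies of full support, and $c>0$ such that, for every $n$, the following holds on some finite prompt space.*

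*Suppose a learner receives $n$ independent prompts, requests at most $k$ adaptively chosen comparisons for each, and outputs $\hat\pi\in\Pi_\epsilon$. Then there is a reward of range at most $R$, whose unique solution to (8) is one of the two policies, for which*
$$\mathbb E\Big[\max_{\pi\in\Pi_\epsilon}J(\pi)-J(\hat\pi)\Big]\ge c.$$

The constant $c$ does not depend on $n$, and on-policy data collection is allowed.

The restriction to finite order is needed. Under the constraint $\nu_\pi\le e^\epsilon$, optimality depends only on the ranking of responses. The optimizers are then exactly the feasible maximizers of the win rate against $\pi_0$, which can be estimated directly.

## 6 DISCUSSION

The cost of direct alignment depends on what the optimal policy forgets. If it forgets only a constant per prompt, a likelihood loss is consistent. If it also forgets the rewards of discarded responses, no regular loss is consistent, and for Rényi penalties the minimax sample size is quadratic in coverage. If it forgets the reward scale at each prompt, a bounded number of comparisons per prompt does not suffice.

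These results are information-theoretic. Algorithm 1 searches over pairs of candidates and uses their support masses when $\alpha>2$. We have not matched the dependence on $R$ or $\alpha$. The lower bounds use prompt spaces large enough that prompts rarely repeat, and Theorem 5.2 does not cover losses outside Definition 5.1.

Finally, every comparator satisfies $J(\pi)-J(\hat\pi)\le\frac\beta\alpha\mathcal C_\alpha(\pi)+\mathrm{Gap}(\hat\pi)$, so Theorem 4.3 also bounds overoptimization. We do not claim that this last bound is optimal when the learner may change the regularization.

## A PROOF OF LEMMA 3.1

As in Anonymous (2026, Lemma 3.1), choose $t(x)$ by continuity so that $u=((r_\star-t)/\beta)_+^{1/p}$ has conditional mean one. Then $r_\star=t+\beta u^p-m$ and $mu=0$. For another ratio $v$, the difference of objectives is
$$\mathbb E[(u-v)(\beta u^p-m)]-\frac\beta\alpha\mathbb E[u^\alpha-v^\alpha]=\frac\beta\alpha\mathbb EB_\alpha(v,u)+\mathbb E[vm].$$
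This is positive unless $v=u$, so $u=\nu_{\pi^\star}$. The inequality in (3) follows from $B_\alpha(v,u)+B_\alpha(u,v)=\alpha(u-v)(u^p-v^p)$.

The score $s_{\pi^\star}=(r_\star-t)_+$ has range at most $R$. Now suppose $|\Delta_\pi|\le R$. Some response has $\nu_\pi\le1$, so $s_\pi\le\beta+R$, that is, $\nu_\pi\le K$. Normalization gives $K\mu_\pi\ge1$. The right side of (3) equals $\mathbb E[(u-v)(r_\star-s_\pi)]$, which is at most $2R$. □

## B PROOFS OF THE UPPER BOUNDS

### B.1 Retained comparisons control the gap

Fix $\pi\in\mathcal H$ and put $u=\nu_{\pi^\star}$, $v=\nu_\pi$ and $d=s_{\pi^\star}-s_\pi$. On pairs $(y,y')$, define
$$D=d(y)-d(y'),\qquad \chi=\mathbf 1\{u(y)>0,\ v(y')>0\},\qquad h=\lambda\,\frac{\mathbf 1\{u(y)>0\}}{\mu_{\pi^\star}}\,v(y')\,\mathbf 1\{u(y')=0\}.$$
The bet of $\pi^\star$ against $\pi$ is $g=\chi D_++h$. Write $m'=m(y')$ and $\mu_x=\min\{\mu_{\pi^\star}(x),\mu_\pi(x)\}$, and set
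$$S=\mathbb E[(u-v)d],\qquad M=\mathbb E[vm],\qquad I=\mathbb E[\chi D_+^2],\qquad N^2=\mathbb E[(u-v)^2/\mu_x].$$
By (3), $\mathrm{Gap}(\pi)\le S+M$.

**Lemma B.1 (Censored variance inequalities).**

1. *$S\le2N\sqrt I$.*
2. *$N\le\Lambda I^{\gamma-1/2}$, and hence $S\le2\Lambda I^\gamma$.*
3. *$\mathbb E[hm']=\lambda M$, $\ \mathbb Eh^2\le\lambda^2N^2$, and $\mathbb E[hD_-]\le\lambda N\sqrt I$.*
4. *If $\alpha\le2$, then $\mathbb E[\chi D_+m']\ge M/\Lambda$.*

*Proof.* We work at a fixed prompt, with norms under $\pi_0(\cdot\mid x)$ and conditional quantities $S_x,I_x,N_x$. Put $a=(u-v)_+$ and $b=(v-u)_+$, so that $\|a\|_1=\|b\|_1$.

*Part 1.* Let $c=\sup\{c':\pi_0(u>0,\ d\ge c')\ge\mu_x/2\}$, and define
$$U=\{u>0,\ d\ge c\},\qquad V=\{v>0,\ d\le c\}.$$
Then $\pi_0(U)\ge\mu_x/2$ and $\pi_0(u>0,\ d>c)\le\mu_x/2$. We claim that $\pi_0(V)\ge\mu_x/2$ as well.

- If $c\ge0$, then $d>c$ forces $u>0$. Hence $\pi_0(V)\ge\mu_\pi-\pi_0(d>c)\ge\mu_x/2$.
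- If $c<0$, then $d\le c$ forces $v>0$. Hence $\pi_0(V)\ge\pi_0(u>0,\ d\le c)\ge\mu_x/2$.

On $U\times V$ we have $\chi=1$ and $D_+^2\ge(d(y)-c)^2+(c-d(y'))^2$. Therefore
$$\|\mathbf 1_U(d-c)\|_2^2+\|\mathbf 1_V(c-d)\|_2^2\le2I_x/\mu_x.$$
Since $u-v$ has mean zero,
$$S_x=\mathbb E[(u-v)(d-c)]\le\mathbb E[a\mathbf 1_U(d-c)]+\mathbb E[b\mathbf 1_V(c-d)]\le\sqrt2\,N_x\sqrt{I_x}.$$
Average over $x$ and apply Cauchy–Schwarz.

*Part 2.* If $\alpha\le2$, then $(u-v)d\ge\beta pK^{p-1}(u-v)^2$. Thus $N^2\le\Lambda S/2\le\Lambda N\sqrt I$.

If $\alpha>2$, then $(u-v)d\ge\beta|u-v|^\alpha$. One of $a,b$ is supported on a set of mass at most $\mu_x$, so Hölder's inequality gives $\|u-v\|_1\le2\mu_x^{1-1/\alpha}\|u-v\|_\alpha$. By interpolation,
$$\|u-v\|_2^2\le\|u-v\|_1^{(\alpha-2)/p}\|u-v\|_\alpha^{\alpha/p}\le2\mu_x^{1-2/\alpha}\|u-v\|_\alpha^2.$$
Hence $N_x^2\le2(S_x/(\beta\mu))^{2/\alpha}$. Jensen's inequality and Part 1 yield
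$$N^\alpha\le\frac{2^{\alpha/2}S}{\beta\mu}\le\frac{2^{1+\alpha/2}N\sqrt I}{\beta\mu}.$$
Since $1+\alpha/2\le2p$, we obtain $N\le\Lambda I^{1/(2p)}$. Here $1/(2p)=\gamma-1/2$.

*Part 3.* The first identity holds because $m$ vanishes where $u>0$. The second bound follows from $v\mathbf 1\{u=0\}\le b$.

Where $h>0$, we have $d(y')<0$ and so $D_-\le d(y)_-$. Using $\|b\|_1=\|a\|_1$ and Cauchy–Schwarz twice,
$$\mathbb E[hD_-\mid x]\le\frac{\lambda}{\mu_{\pi^\star}}\|a\|_1\,\|\mathbf 1\{u>0\}d_-\|_1\le\frac{\lambda\|a\|_2}{\sqrt{\mu_{\pi^\star}}}\big(\pi_0(d>0)\,\|d_-\|_2^2\big)^{1/2}.$$
If $d(y)>0>d(y')$, then $\chi=1$ and $D\ge d(y')_-$. The expression in parentheses is therefore at most $I_x$. Average over $x$.

*Part 4.* Fix $y'$ with $u(y')=0$ and $v'=v(y')>0$. For $p\le1$, subadditivity gives $D\ge\beta[(u(y)+v')^p-v(y)^p]$. Both arguments lie in $[0,2K]$, so
$$D_+\ge\tfrac12\beta pK^{p-1}\big(u(y)+v'-v(y)\big).$$
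The integral of $u+v'-v$ over $\{u>0\}$ is at least $\mu v'$. The integral of $\chi D_+$ over $y$ is thus at least $v'/\Lambda$. Multiply by $m(y')$ and integrate over $y'$ and $x$. □

### B.2 Proof of Theorem 4.3

Put $\iota=\log(2|\mathcal H|/\delta)$ and $\omega=\iota/\log(2|\mathcal H|)\ge1$. We use $\kappa\le1/4$ and $R\kappa\le1/4$, which follow from $1/\kappa=2+2\cosh R$.

**Step 0: The bets are bounded.** Since $\mathrm{Gap}(\hat\pi)\le2R$, we may assume $\Lambda\varepsilon_n^{2\gamma}\le R$.

Suppose $\alpha>2$. From $1/\mu\le K\le(2R/\beta)^{1/p}$ we get $\beta\le2R\mu^p$. Then
$$\varepsilon_n^{1+1/p}\le R(\beta\mu)^{1/p}\le(2R\mu)^{1+1/p},$$
so $\varepsilon_n\le2R\mu$ and
$$h\le\frac{\lambda K}{\mu}\le\frac{\kappa}{16\mu}\,\varepsilon_n^{1-1/p}(2R\mu)^{1/p}\le R.$$
For $\alpha\le2$ we have $h=0$. In both cases $g\le3R$.

At most one of $g(y,y')$ and $g(y',y)$ is nonzero. If both were, the challenger would keep both responses, the $\lambda$ terms would vanish, and an antisymmetric quantity would be positive in both orientations. Since $\ell(-t,1-L)=\ell(t,L)$, it suffices to analyze one orientation. Let $W$ denote one summand of $\widehat T$.

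**Step 1: The optimal policy is not refuted.** Let $\pi^\star$ be the incumbent. If $g(y,y')>0$, then $m(y')=0$, so the true logit is at most $\Delta_{\pi^\star}$. The likelihood ratio $e^W$ is increasing in $L$ and has mean one under the logit $\Delta_{\pi^\star}$. Hence $\mathbb Ee^W\le1$.

By Markov's inequality and a union bound, $\max_{\pi'}\widehat T(\pi',\pi^\star)\le\iota/n$ with probability at least $1-\delta/2$. On this event, the definition of $\hat\pi$ gives
$$\widehat T(\pi^\star,\hat\pi)\le\iota/n. \tag{9}$$

**Step 2: The optimal policy refutes poor candidates.** Let $\pi^\star$ challenge a fixed $\pi$, and write $\Delta=\Delta_\pi$. Where $g>0$, the true logit is $\Delta+D+m'$, and
$$\mathbb E[W\mid Z]=g\big[\sigma(\Delta+D+m')-\sigma(\Delta+D)\big]+\int_0^g\big[\sigma(\Delta+D)-\sigma(\Delta+t)\big]\,dt.$$
The three logits $\Delta$, $\Delta+D$ and $\Delta+D+m'$ lie in $[-R,R]$, where $\sigma'\ge\kappa$. Also $\sigma'\le1/4$ everywhere. Splitting the integral at $D_+$ gives
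$$\mathbb E[W\mid Z]\ge\kappa gm'+\frac\kappa2D_+^2-\frac14hD_--\frac18h^2.$$
Moreover $|W|\le g$ in this orientation. Counting both orientations and setting $\theta=\kappa/8$,
$$\tfrac12\big(\mathbb EW-\theta\,\mathbb EW^2\big)\ge\kappa\,\mathbb E[gm']+\frac\kappa4I-\frac14\mathbb E[hD_-]-\frac14\mathbb Eh^2. \tag{10}$$

Step 0 gives $\theta|W|\le1$, so $\mathbb Ee^{-\theta W}\le\exp(-\theta\,\mathbb EW+\theta^2\,\mathbb EW^2)$. Thus, with probability at least $1-\delta/2$, every $\pi\in\mathcal H$ satisfies
$$\widehat T(\pi^\star,\pi)\ge\mathbb EW-\theta\,\mathbb EW^2-\frac{\iota}{\theta n}.$$
Combine this with (9), (10) and Lemma B.1(3). With probability at least $1-\delta$, the quantities associated with $\hat\pi$ obey
$$\mathbb E[gm']+\frac I4\le5\omega\varepsilon_n^2+\frac{\lambda N\sqrt I+\lambda^2N^2}{4\kappa}. \tag{11}$$

**Step 3: Conclusion.** If $\alpha\le2$, then $\lambda=0$. Lemma B.1(2, 4) and (11) give
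$$S+M\le\Lambda\big(2I+\mathbb E[gm']\big)\le40\,\omega\Lambda\varepsilon_n^2.$$

If $\alpha>2$, Lemma B.1(2) gives
$$\lambda N\le\frac\kappa4\varepsilon_n^{1-1/p}I^{1/(2p)}\le\frac\kappa4\max\{\varepsilon_n,\sqrt I\}.$$
The last term of (11) is then at most $(\varepsilon_n^2+I)/8$. Since $\mathbb E[gm']\ge\lambda M$, we obtain $\lambda M+I/8\le41\omega\varepsilon_n^2/8$. Hence
$$M\le\frac{21}{\kappa}\,\omega\Lambda\varepsilon_n^{2\gamma},\qquad S\le2\Lambda(41\omega\varepsilon_n^2)^\gamma\le\frac{21}{\kappa}\,\omega\Lambda\varepsilon_n^{2\gamma}.$$
This proves (5).

Finally, $\mu\ge1/K$ and $\beta K^p\ge R$ imply $\Lambda\lesssim K^{2\gamma}$ in both cases. Integrating the tail bound (5) and using $\mathrm{Gap}(\hat\pi)\le2R$ gives the bound in expectation. □

### B.3 Proof of Proposition 4.6

Steps 1 and 2 apply to reward logits with $\chi=1$ and $m=h=0$, in which case the game is maximum likelihood. For the fitted reward $\hat r$, they show that $I=\mathbb E_x\operatorname{Var}_{\pi_0}(r_\star-\hat r)$ has expectation $\lesssim\log H/n$ over the data.

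Let $v$ and $\hat m$ be the optimal ratio and the slack for $\hat r$. Applying (2) to both rewards,
$$T:=\mathbb E[(u-v)(r_\star-\hat r)]=S+M+\mathbb E[u\hat m]\ge\max\{S,\mathrm{Gap}(\hat\pi)\}.$$
With norms now taken under $\rho_X\otimes\pi_0$, we also have $T\le\|u-v\|_2\sqrt I$.

- If $\alpha\le2$, then $\|u-v\|_2^2\le K^{1-p}S/(p\beta)\le KT/(pR)$, so $T\lesssim KI$.
- If $\alpha>2$, then $\|u-v\|_2\le(T/\beta)^{1/\alpha}$, so $T\le\beta^{-1/p}I^\gamma\lesssim KI^\gamma$.

In both cases $\|u-v\|_2^2\le2K$, so also $T\le\sqrt{2KI}$. Jensen's inequality completes the proof. □

## C PROOF OF THEOREM 4.4

The following elementary moment-matching lemma is also used in Appendix E.

**Lemma C.1 (Matching mixtures).** *Let $\phi_\vartheta:\mathcal T\to\mathbb R^j$ be pointwise continuous in $\vartheta$ at $\vartheta_0$. Suppose the coordinates of $\phi_{\vartheta_0}$ are linearly independent on $\mathcal T$, and some fixed vector $e$ satisfies $e^\top\phi_\vartheta\equiv1$. Then, for $\vartheta$ near $\vartheta_0$, there are finitely supported probability measures $Q_\vartheta$ on $\mathcal T$ such that $\int\phi_\vartheta\,dQ_\vartheta$ does not depend on $\vartheta$.*

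*Proof.* Choose $t_1,\dots,t_j$ so that the matrix $\Phi_\vartheta$ with columns $\phi_\vartheta(t_i)$ is invertible at $\vartheta_0$. Give these points the weights $\Phi_\vartheta^{-1}\Phi_{\vartheta_0}\mathbf 1/j$. The weights are positive near $\vartheta_0$ by continuity. They sum to one because $e^\top\Phi_\vartheta=\mathbf 1^\top$. □

**Step 1: One prompt.** Let $w=(2\beta/R)^{1/p}$. The hypothesis on $\beta$ gives $w<1/4$ and $w\asymp1/K$. On responses $\{0,1,2,3\}$, take
$$\pi_0=(1-3w,\,w,\,w,\,w),\qquad \pi_{z,\xi}=\big(0,\ z\xi,\ z(1-\xi),\ 1-z\big),$$
with $0\le z\le1/2$ and $1/3\le\xi\le1/2$. The scores of this policy are $s_y=\frac R2\pi_{z,\xi}(y)^p$. For every $m\in[0,R/2]$, the reward $(-m,s_1,s_2,s_3)$ has range at most $R$ and optimizer $\pi_{z,\xi}$, with threshold zero.

**Step 2: Comparisons with response 0 can be made uninformative.** Define
$$\phi_{z,\xi}(m)=\Big(1,\ \sigma(m+s_1),\ \frac{\sigma(m+s_2)-\sigma(m+s_1)}{z^p},\ \sigma(m+s_3)\Big).$$
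The third coordinate extends continuously to $z=0$ as $\frac R2[(1-\xi)^p-\xi^p]\sigma'(m)$. At $(z,\xi)=(0,1/3)$, the coordinates are nonzero multiples of
$$1,\qquad\sigma(m),\qquad\sigma'(m),\qquad\sigma(m+R/2).$$
As rational functions of $e^m$, the last three have respectively a simple pole at $-1$, a double pole at $-1$, and a simple pole at $-e^{-R/2}$. The four functions are therefore linearly independent.

Lemma C.1 gives $z_0\in(0,1/2]$, $\eta_0\in(0,1/6]$ and laws $Q_{z,\xi}$ on $[0,R/2]$, all depending only on $\alpha$ and $R$. For each $0<z\le z_0$ and $y\in\{1,2,3\}$,
$$\int\sigma(m+s_y)\,dQ_{z,\xi}(m)\quad\text{is the same for all }\xi\in[1/3,\,1/3+\eta_0]. \tag{12}$$

**Step 3: The class and the prior.** Fix $0<z\le z_0$ and $0<\eta\le\eta_0$, and put $\xi_0=1/3$ and $\xi_1=1/3+\eta$. Let $k=\lfloor\log_2H\rfloor$, and take prompts uniform on $[k]\times\{0,1\}\times[16n^2]$.

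For $\theta\in\{0,1\}^k$, the policy $\pi_\theta$ plays $\pi_{z,\xi}$ at prompt $(j,e,i)$, where $\xi=\xi_{\theta_j\oplus e}$. Let $\mathcal H=\{\pi_\theta\}$. Each member uses each value of $\xi$ on half the prompts, so all members have the same $\mathcal C_\alpha$.

Draw $\theta$ uniformly. Then draw $m(x)$ independently at each prompt from the corresponding $Q_{z,\xi}$. Every resulting reward satisfies Assumptions 4.1 and 4.2, with optimizer $\pi_\theta$.

**Step 4: Neighboring hypotheses are close.** Let $P_\theta$ be the law of one observation with a freshly drawn $m$. Prompts repeat with probability at most $1/16$. The law of the data given $\theta$ is therefore within total variation $1/16$ of $P_\theta^n$.

Suppose $\theta$ and $\theta'$ differ only in coordinate $j$. By (12), their label laws differ only when the prompt is in group $j$ and both responses are nonzero. This event has probability $9w^2/k$.

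The map $\xi\mapsto\xi^p$ is $3p$-Lipschitz on $[1/3,2/3]$, so on this event the logits differ by at most $3pRz^p\eta$. The KL divergence between Bernoulli laws with logits $a$ and $b$ is at most $(a-b)^2/8$. Hence
$$\mathrm{KL}(P_\theta^n\,\|\,P_{\theta'}^n)\le\frac{11\,np^2R^2w^2z^{2p}\eta^2}{k}\le\frac18\qquad\text{whenever}\qquad z^p\eta\le\zeta:=\frac{\sqrt{k/n}}{10pRw}.$$
By Pinsker's inequality, the two actual data laws are then within total variation $1/4+1/8<1/2$.

**Step 5: Errors are costly.** Keep only response 1 in the identity (3). The gap at a prompt with parameter $\xi$ is at least
$$\frac{R}{2\alpha}\,z^\alpha\,B_\alpha\big(\hat\pi(1\mid x)/z,\ \xi\big),$$
whatever the value of $m(x)$.

For every $a\ge0$, we have $B_\alpha(a,\xi_0)+B_\alpha(a,\xi_1)\gtrsim\eta^2$. Indeed, one of the two terms is at least its value at $a=(\xi_0+\xi_1)/2$, and $u^\alpha$ is strongly convex on $[1/3,1/2]$.

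Now apply Assouad's argument: pair hypotheses that differ in coordinate $j$, use Step 4, and average over $j$. The Bayes risk of every estimator is $\gtrsim z^\alpha\eta^2$. Choose the parameters as follows.

- For $\alpha\le2$, take $z=z_0$ and $\eta=\min\{\eta_0,\zeta\}$.
- For $\alpha>2$, take $\eta=\eta_0$ and $z=\min\{z_0,\zeta^{1/p}\}$.

In both cases $z^p\eta\le\zeta$ and $z^\alpha\eta^2\gtrsim\min\{1,\zeta^{2\gamma}\}$. Since $\zeta^2\asymp K^2\log H/n$, this proves (6).

The last assertion follows from
$$J(\pi^\star)-J(\hat\pi)=\mathrm{Gap}(\hat\pi)+\tfrac\beta\alpha\big[\mathcal C_\alpha(\pi^\star)-\mathcal C_\alpha(\hat\pi)\big].\qquad\square$$

## D PROOF OF THEOREM 5.2

The optimizer is characterized by the KKT condition
$$\beta f'(\nu(y))=\max\{r(y)-t,\ \beta f'(0)\}. \tag{13}$$

**Sufficiency.** Some response has $\nu\ge1$, so $\max r-t\ge\beta f'(1)$. Under (7), it follows that $r(y)-t\ge\beta f'(0)$ for every $y$. Thus $r=t+\beta f'(\nu)$.

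Consider the local loss $\ell(\beta f'(\nu_\pi(y))-\beta f'(\nu_\pi(y')),L)$, set to $+\infty$ if a derivative is infinite. Its expectation is minimized exactly when $f'(\nu_\pi)-f'(\nu)$ is constant. Strict monotonicity of $f'$ and normalization then force $\nu_\pi=\nu$.

**Necessity.** Suppose (7) fails and a consistent regular loss exists. Put $s(\nu)=\beta(f'(\nu)-f'(0))$, which is continuous and strictly increasing. Choose $k\ge3$ so large that $b:=s(k/(k-2))<R$. Let $\pi_0$ be uniform on $k$ responses.

**Step 1: Normal form.** Averaging the loss over permutations of the responses preserves consistency and regularity, and it leaves a local loss unchanged. We may therefore assume permutation invariance.

At a policy that is optimal for some admissible reward, the loss is finite, because every observation has positive probability. With the odd function $\tau=\sigma-1/2$, the expected loss at such a policy has the form
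$$\mathcal L(\pi,r)=A_0(\pi)+\sum_{y,y'}A_{yy'}(\pi)\,\tau\big(r(y)-r(y')\big),$$
where the matrix $A(\pi)$ is antisymmetric and permutation equivariant. In particular,
$$\pi(y)=\pi(y')\quad\Longrightarrow\quad A_{yy'}(\pi)=0. \tag{14}$$

**Step 2: A path of truncated policies.** For $g\in[0,b]$ and $h\in[b,R]$, let $r_{g,h}=(-g,-h,0,\dots,0)$. By (13), its optimizer $\pi^{(g)}$ has ratios $(\nu_1,0,\nu_3,\dots,\nu_3)$, where
$$\nu_3=\frac{k-\nu_1}{k-2},\qquad s(\nu_3)-s(\nu_1)=g.$$
This policy does not depend on $h$. As $g$ increases from $0$ to $b$, the ratio $\nu_1$ decreases continuously from $k/(k-1)$ to $0$. Collecting terms,
$$\mathcal L(\pi^{(g')},r_{g,h})=a_0(g')+a_1(g')\tau(g)+a_2(g')\tau(h)+a_3(g')\tau(h-g),$$
where $a_3(g')=2A_{12}(\pi^{(g')})$. By (14), $a_3(b)=0$.

**Step 3: The coefficient $a_3$ vanishes on $(0,b]$.** This step uses no regularity. Fix $g_0\in(0,b)$ and take $g_0\le g<g'\le b$. Put $\delta_i=a_i(g')-a_i(g)$ and
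$$F(t,h)=\delta_0+\delta_1\tau(t)+\delta_2\tau(h)+\delta_3\tau(h-t).$$
Consistency gives $F(g,h)\ge0\ge F(g',h)$. Hence
$$0\le F(g,h)\le F(g,h)-F(g',h)\le-\delta_1[\tau(g')-\tau(g)]+\tfrac14|\delta_3|(g'-g).$$

For $g>0$, the functions $1$, $\tau(h)$ and $\tau(h-g)$ are linearly independent on $[b,R]$, because the last two have distinct poles in $e^h$. By compactness, there is $c>0$, uniform over $g\in[g_0,b]$, such that $\sup_h|F(g,h)|\ge c(|\delta_2|+|\delta_3|)$. When $g'-g\le2c$, it follows that $\delta_1\le0$ and
$$|\delta_3|\le\frac{g'-g}{2c}\,\big(a_1(g)-a_1(g')\big).$$
Sum this inequality over a partition of $[g_0,b]$ with mesh at most $\eta\le2c$. The right side telescopes, giving
$$|a_3(b)-a_3(g_0)|\le\frac{\eta}{2c}\big(a_1(g_0)-a_1(b)\big).$$
Letting $\eta\to0$ shows that $a_3(g_0)=0$.

**Step 4: Contradiction.** We first obtain $A_{12}(\pi^{(0)})=0$.

- If the loss is continuous on each support, let $g\downarrow0$. The support of $\pi^{(g)}$ is constant for $g\in[0,b)$.
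- If the loss is local, then $A_{12}(\pi)=k^{-2}a(\nu_\pi(1),\nu_\pi(2))$ for a function $a$ that does not depend on $k$. Step 3 gives $a(\nu,0)=0$ for all $\nu<k/(k-1)$, including $\nu=(k+1)/k$. This is the desired identity on $k+1$ responses, so replace $k$ by $k+1$.

The policy $\pi^{(0)}$ is uniform on all responses except response 2. Equivariance and (14) now give $A(\pi^{(0)})=0$. By (14), the reference policy also has $A(\pi_0)=0$.

The expected losses of these two distinct policies therefore do not depend on the reward. Yet $\pi^{(0)}$ must have strictly smaller loss for $r_{0,R}$, and $\pi_0$ must have strictly smaller loss for the zero reward. This is impossible. □

## E PROOF OF THEOREM 5.3

**Step 1: Distinct reward shapes have distinct optimizers.** Let $\pi_0=(w,w,1-2w)$ with $0<2w<e^{-\epsilon}$, and let $r_a=(1,a,0)$ for $a\in(0,1)$. A policy that discards the third response has divergence at least $-\log(2w)>\epsilon$, so it is infeasible.

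The constraint is a sublevel set of $\mathbb Ef(\nu)$, where $f(u)=u^\alpha/\alpha$, or $f(u)=u\log u$ when $\alpha=1$. Slater's condition holds at $\pi_0$. The multiplier is positive because the unconstrained maximizer is infeasible. The constrained optimizer $\pi_a$ is therefore unique and satisfies (13) for some $\beta>0$.

Since $\pi_a$ keeps the worst response, it has full support, and
$$a=\frac{f'(\nu(2))-f'(\nu(3))}{f'(\nu(1))-f'(\nu(3))}.$$
Thus $a\mapsto\pi_a$ is injective. Let $\Gamma_a(\pi)=\mathbb E_{\pi_a}r_a-\mathbb E_\pi r_a$, which is nonnegative for feasible $\pi$. For $a_0\ne a_1$, compactness gives $c'>0$ such that
$$\Gamma_{a_0}(\pi)+\Gamma_{a_1}(\pi)\ge c'\qquad\text{for all feasible }\pi. \tag{15}$$
For every scale $t\in[R/2,R]$, the reward $tr_a$ has the same optimizer $\pi_a$.

**Step 2: Random scales hide the shape.** Put $U=e^{ta}$ and $V=e^{t(1-a)}$. Under $tr_a$, the three comparisons between distinct responses have odds $U$, $V$ and $UV$. Every product of at most $k$ outcome probabilities, including the empty product, is therefore a linear combination of the functions
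$$\phi_a^{ij}(t)=\frac{U^iV^j}{[(1+U)(1+V)(1+UV)]^k},\qquad0\le i,j\le2k.$$
The coefficients do not depend on $a$ or $t$.

Take $a_0$ irrational. The exponents $ia_0+j(1-a_0)$ are then distinct, so these functions are linearly independent on $[R/2,R]$. Lemma C.1 gives $a_1\ne a_0$ and laws $Q_0,Q_1$ on $[R/2,R]$ such that every such product has the same mean under $(a_0,Q_0)$ as under $(a_1,Q_1)$. The two candidates are $\pi_{a_0}$ and $\pi_{a_1}$. None of these choices depends on $n$.

**Step 3: The transcripts agree.** Let prompts be uniform on $n^2$ points. Draw $\theta\in\{0,1\}$ uniformly, draw $t(x)\sim Q_\theta$ independently across prompts, and set $r_\star(x,\cdot)=t(x)r_{a_\theta}$.

With probability at least $1/2$, no prompt repeats. On that event, the probability of a transcript is a product of the learner's query probabilities and one factor for each sampled prompt. Each factor is the $Q_\theta$-mean of a product of at most $k$ outcome probabilities. By Step 2, the transcript, and hence $\hat\pi$, has the same law for both values of $\theta$ on this event.

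The reward gap of a feasible output is at least $\frac R2\,\mathbb E_x\Gamma_{a_\theta}(\hat\pi(\cdot\mid x))\ge0$. By (15), the Bayes risk is at least $Rc'/8$. Some reward in the support of the prior has at least this risk. □
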